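\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode}
\usepackage[round]{natbib}
\algnewcommand\INPUT{\item[\textbf{INPUT:}]}
\algnewcommand\OUTPUT{\item[\textbf{OUTPUT:}]}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\hD}{\widehat{\Delta}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\dint}{\,\mathrm{d}}

\title{Abrupt changes in heterogeneous treatment effects\\ under unknown temporal dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the same subjects are treated repeatedly, persistent noise is easily mistaken for a change in the treatment effect. We study the online detection of a change in the conditional average treatment effect (CATE), for which the available guarantee bounds the average run length under a known exponential mixing rate. We propose a detector that bounds the probability of ever raising a false alarm under \emph{every} stationary dependence structure, once two independent subjects are observed. With one subject this is incompatible with consistent detection. The detector is given neither the size of the jump, nor its smoothness, nor any feature of the dependence. We prove upper and lower bounds on the delay with and without mixing. If $w_0$ is the optimal delay for independent data, then, with enough subjects and without mixing, the minimax delay is $\exp\{\Theta(\sqrt{w_0})\}$. Under exponential mixing it exceeds $w_0$ by at most a logarithmic factor, which in general cannot be removed.
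\end{abstract}

\section{Introduction}\label{sec-intro}

Consider a clinic that follows its patients week after week and wants to learn promptly if a drug has stopped working for some of them. A spell of poor responses may reflect a changed effect, or merely the dependence among measurements on one patient. Monitoring procedures usually tell the two apart by assuming that the dependence decays, and finite-sample guarantees usually need the rate of decay as an input. The clinic is unlikely to know this rate.

We observe outcomes, covariates and treatments $(Y_{t,i},X_{t,i},Z_{t,i})\in\mathbb{R}\times[0,1]^d\times\{0,1\}$, for subjects $i=1,\ldots,n$ and times $t=1,2,\ldots$. In potential outcome notation, $Y_{t,i}=Y_{t,i}(Z_{t,i})$ with
\begin{equation}\label{eq-model}
Y_{t,i}(z)=\mu_t(X_{t,i})+z\,\tau_t(X_{t,i})+\epsilon_{t,i}(z),\quad z\in\{0,1\}.
\end{equation}
The baseline $\mu_t$ may be rough and may vary with time. The CATE $\tau_t$ may jump after an unknown time $\Delta$, by an amount $\kappa$ in the supremum norm.

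This problem was introduced by \cite{py}, which is the closest work to ours. They take $\tau_t$ to be Lipschitz, the noise to be sub-Gaussian, and the covariates and noise to be stationary with $\alpha$-mixing coefficients at most $\exp(-C_\alpha k^{\rho})$. Their Theorem~1 states that a kernel detector has average run length (ARL) at least $\Gamma$ and delay of order
\begin{equation}\label{eq-old}
w_0\vee w_0^{1/2}L^{1/\rho},\qquad w_0=\frac{L}{n\kappa^{d+2}},
\end{equation}
where $L=\log(\Gamma\vee\Delta)$. The tuning that gives \eqref{eq-old} uses $\kappa$, $\Delta$ and the mixing rate. They leave open the control of the overall Type-I error under temporal dependence.

For other online problems, non-asymptotic Type-I error control with nearly optimal delay is available when the data are independent \citep{yu,tang}. For time series, the control is typically asymptotic and rests on weak dependence \citep[e.g.][]{gkd,bht}. The general reduction of \cite{sr} needs a confidence sequence for the parameter, and stationarity alone does not supply one that shrinks with time. Offline nonparametric detection under exponential mixing is studied by \cite{mp}.

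Our contributions are threefold. Firstly, we control the overall Type-I error with no mixing condition, which answers the question above. Secondly, we bound the delay of the same detector under second moment conditions, adaptively in the jump and in the dependence. One of the bounds needs no decay of dependence at all, since stationary noise is limited in how well it can imitate an \emph{abrupt} change. Thirdly, we prove matching lower bounds. They show that \eqref{eq-old} needs an additional assumption, such as bounded joint densities of the covariates at two times. Under that assumption we recover the first term of \eqref{eq-old} and improve the second.

\subsection*{Notation}

We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and supremum norms. A dyadic cube is a cell of the partition of $[0,1]^d$ into cubes of side $2^{-j}$, for some $j\ge0$, and $|B|$ is the volume of $B$. Constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d$ and on the fixed constants in the assumptions. They may change from line to line.

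\section{Problem formulation}\label{sec-problem}

We state in turn the conditions on the model, on the treatment assignment and on the change. Write $O_{t,i}=(X_{t,i},Z_{t,i},\epsilon_{t,i}(0),\epsilon_{t,i}(1))$.

\begin{assumption}[Model]\label{a-model}
\

\textbf{(a.)} (Dependence.) The sequences $\{O_{t,i}\}_{t\ge1}$, $i=1,\ldots,n$, are mutually independent, and each is strictly stationary.

\textbf{(b.)} (Baseline.) For a known $\nu\ge0$, it holds that $\sup_t\|\mu_t-\mu_1\|_\infty\le\nu$.

\textbf{(c.)} (Covariates.) The $X_{t,i}$ have a common density with values in $[1/c_g,c_g]$, for a constant $c_g\ge1$.

\textbf{(d.)} (Moments.) For a constant $\sigma\ge1\vee\nu$, it holds that $\|\mu_1\|_\infty\vee\sup_t\|\tau_t\|_\infty\le\sigma$, $E\{\epsilon_{t,i}(z)|X_{t,i}\}=0$ and $E\{\epsilon_{t,i}(z)^2|X_{t,i}\}\le\sigma^2$.
\end{assumption}

Parts \textbf{(c.)} and \textbf{(d.)} are used only for the delay. The sequences need not be mixing, or even ergodic. When we do discuss mixing, $(a_k)$ is a nonincreasing sequence in $(0,1]$ such that
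\[
|\PP(A\cap A')-\PP(A)\PP(A')|\le a_k,\quad A\in\sigma(O_{s,i}:s\le t),\ A'\in\sigma(O_{s,i}:s\ge t+k),
\]
for all $t$, $i$ and $k\ge1$. Its inverse is $\ell(u)=\min\{k\ge1:a_k\le u\}$, with $\min\emptyset=\infty$. The choice $a_k\equiv1$ imposes no restriction.

\begin{assumption}[Causal inference]\label{a-causal}
For all $t$ and $i$,
\[
\PP\{Z_{t,i}=1\mid X_{t,i},\epsilon_{t,i}(0),\epsilon_{t,i}(1),O_{1,i},\ldots,O_{t-1,i}\}=\pi(X_{t,i}).
\]
We are given a function $\hpi$ and a number $\eta\ge\|\hpi-\pi\|_\infty$. Both $\pi$ and $\hpi$ take values in $[c_{\mathrm{prop}},1-c_{\mathrm{prop}}]$, for a constant $c_{\mathrm{prop}}>0$.
\end{assumption}

As in \cite{py}, $\hpi$ is obtained independently of the data, and we treat it as fixed. They state unconfoundedness at each single time and leave the joint law of the treatments unspecified. Some condition on this law is needed, since otherwise all treatments could equal one coin toss. We adopt the sequential version. It holds when the treatments are drawn independently given the covariates and noise, as in their experiments.

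\begin{assumption}[Change point scenarios]\label{a-change}
\

\textbf{(a.) No change point scenario.} It holds that $\tau_t=\tau_1$ for all $t$.

\textbf{(b.) One change point scenario.} It holds that $\tau_t=\tau_1+\delta\,1\{t>\Delta\}$, where $\kappa=\|\delta\|_\infty\in(0,1]$. The jump $\delta$ is H\"older with constants $\beta,C_H>0$: for every $x_0$ there is a polynomial $q$ of degree less than $\beta$ with $|\delta(x)-q(x)|\le C_H\|x-x_0\|_\infty^\beta$ on $[0,1]^d$.
\end{assumption}

Only the jump has to be smooth, and $\beta=1$ is the Lipschitz case. For a level $\gamma\in(0,1/2]$, we seek a stopping time $\hD$ with $\PP_\infty(\hD<\infty)\le\gamma$, where $\PP_\infty$ refers to the no change point scenario. This makes the ARL infinite, so every ARL constraint is met.

\section{A mixing-free online CATE change point detector}\label{sec-alg}

The detector rests on the observation behind the recurrence theorem of \cite{kac}. In a stationary sequence, the probability that an event occurs now, but on none of the previous $K$ occasions, is at most $1/(K+1)$. Since $K$ cannot exceed the current time, this bound is not summable over time. Its square is summable, and independence across subjects lets us multiply such bounds.

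We use the scores $\psi_{t,i}=\{Z_{t,i}-\hpi(X_{t,i})\}Y_{t,i}$, in which the treatment is centred as in \cite{rob}. For a time $t$ and a block length $m\in\{1,2,4,\ldots\}$, let
\begin{equation}\label{eq-par}
\begin{gathered}
L_{t,m}=\log\{128\,t^{3/2}(nm)^4/\gamma\},\quad G=n\wedge\lceil2L_{t,m}\rceil,\quad G_0=\lfloor G/2\rfloor+1,\\
N=\lfloor n/G\rfloor,\quad R=\lceil L_{t,m}/G_0\rceil,\quad K=\lceil8e^R\rceil.
\end{gathered}
\end{equation}
The first $GN$ subjects are split into $G$ groups of size $N$. Counting backwards from $t$, \emph{block} $j\ge0$ consists of the times $t-jm-k$, $0\le k<m$. \emph{Stretch} $l\ge0$ consists of the blocks $lR,\ldots,lR+R-1$. If $n\ge2L_{t,m}$, then $R=1$ and $K=22$.

A \emph{configuration} $(B,\theta,h)$ consists of a dyadic cube with $|B|\ge1/(nm)$, a threshold $\theta\in(nm)^{-1}\mathbb{Z}$ with $|\theta|\le nm$, and a filter $h=(h_0,\ldots,h_{m-1})\in\{\pm h^{\mathrm{F}},\pm h^{\mathrm{H}}\}$. The flat and harmonic filters are
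\[
h^{\mathrm{F}}_k=\frac1m\quad\mbox{and}\quad h^{\mathrm{H}}_k=\frac{1}{\Lambda_m(m-1-2k)},\quad\mbox{with}\quad\Lambda_m=\sum_{j=1}^{m/2}\frac1{2j-1}.
\]
The harmonic filter is used only for $m\ge2$. For a group $I$ and a block $j$, write $\chi_{k,i}=1\{X_{t-jm-k,i}\in B\}$ and define
\[
S_j=\frac1N\sum_{i\in I}\sum_kh_k\chi_{k,i}\psi_{t-jm-k,i},\quad V_j=\frac1{N^2}\sum_{i\in I}\sum_kh_k^2\chi_{k,i},\quad U_j=\frac1N\sum_{i\in I}\sum_k|h_k|\chi_{k,i}.
\]
With $V=|B|\|h\|^2/N$, the margin allowed for the moving baseline is
\[
r_j=\nu\big(2V_j/\sqrt V+2\sqrt V+\eta U_j\big).
\]
Block $j$ is \emph{high} if $S_j-r_j>\theta$, and \emph{low} if $S_j+r_j\le\theta$. The group \emph{votes} for the configuration if more than $3R/4$ blocks of stretch $0$ are high, and more than $3R/4$ blocks of each of the stretches $1,\ldots,K$ are low.

\begin{algorithm}[ht]
\caption{Mixing-free online CATE change point detector}\label{alg}
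\begin{algorithmic}
\INPUT $\{(Y_{t,i},X_{t,i},Z_{t,i})\}$, $\gamma$, $\hpi$, $\eta$, $\nu$
\For{$t=1,2,\ldots$}
\For{$m\in\{1,2,4,\ldots\}$ such that the quantities in \eqref{eq-par} satisfy $(K+1)Rm\le t$}
\State \textbf{if} some configuration receives at least $G_0$ votes, \textbf{then} set $\hD\leftarrow t$ and stop
\EndFor
\EndFor
\OUTPUT $\hD$, with $\hD=\infty$ if the procedure never stops
\end{algorithmic}
\end{algorithm}

Several ingredients have precedents. \cite{and} compares the latest window with earlier ones, with an asymptotic justification. Voting across groups is the median-of-means principle; see \cite{lo} and \cite{lt} for versions under mixing. The harmonic filter is a truncated ergodic Hilbert transform \citep{cot}. It responds fully to a step at its centre, while its Fourier transform is uniformly $O(1/\log m)$. It therefore damps every stationary sequence of finite variance.

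\section{Adaptive change point detection under overall Type-I error control}\label{sec-theory}

Let $L=\log(n\Delta/\gamma)$ and $w_0=L/(n\kappa^{2+d/\beta})$ from now on. Two further quantities describe the dependence, and neither is an input of Algorithm~\ref{alg}. For $e\in\{0,1\}$, let
\[
\psi^e_{t,i}=\{Z_{t,i}-\hpi(X_{t,i})\}\{\mu_1(X_{t,i})+Z_{t,i}(\tau_1+e\delta)(X_{t,i})+\epsilon_{t,i}(Z_{t,i})\}
\]
be the stationary versions of the pre- and post-change scores, with $\delta=0$ if there is no change. The first quantity is the local long-run variance
\[
v(p)=\sup\frac1{m|B|}\Var\Big(\sum_{t=1}^m\psi^e_{t,i}1\{X_{t,i}\in B\}\Big),
\]
where the supremum is over $m\ge1$, $e$, $i$ and dyadic cubes with $|B|\ge p$. The second is
\[
M(x)=x\sum_{j\ge0:\,2^j\le x}2^{-j}\ell\{\exp(-2^j)\},
\]
which vanishes for $x<1$.

\begin{assumption}[Signal-to-noise ratio condition]\label{a-snr}
For the delay $w$ under consideration and a sufficiently large constant $C$,
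\[
\Delta\ge Cw\big\{\Delta^{3/2}(nw)^4/\gamma\big\}^{1/(\lfloor n/2\rfloor+1)}.
\]
\end{assumption}

When $n\gtrsim L$, this reduces to $\Delta\gtrsim w$. For any fixed $n\ge2$, it holds once $\Delta$ exceeds a fixed polynomial in $w/\gamma$.

\begin{theorem}\label{thm-main}
Let $n\ge2$, let Assumptions~\ref{a-model}\textbf{(a.)}, \ref{a-model}\textbf{(b.)} and \ref{a-causal} hold, and let $\hD$ be the output of Algorithm~\ref{alg}.

\medskip\noindent\textbf{Case 1. (No change point scenario)} Under Assumption~\ref{a-change}\textbf{(a.)},
\[
\PP_\infty(\hD<\infty)\le\gamma/2.
\]

\noindent\textbf{Case 2. (One change point scenario)} Suppose that all of Assumption~\ref{a-model} and Assumption~\ref{a-change}\textbf{(b.)} hold, and that $\nu\eta\le c\kappa$. Write $v=v(c\kappa^{d/\beta})$, and let $w$ be any one of
\begin{align*}
&\textbf{(a.)}\quad w=\exp(C\sqrt{w_0}),&&\mbox{provided that }n\kappa^{d/\beta}\ge CL;\\
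&\textbf{(b.)}\quad w=1+C(1+v)w_0,&&\mbox{provided that }n\ge CL;\\
&\textbf{(c.)}\quad w=1+C(1+v)w_0+CM(CL/n).
\end{align*}
If Assumption~\ref{a-snr} holds for this $w$, then
\[
\PP(\hD\le\Delta)\le\gamma/2\quad\mbox{and}\quad\PP(\hD>\Delta+w)\le\gamma\Delta^{-3/2}/2.
\]
\end{theorem}

Bound \textbf{(a.)} holds for every stationary dependence structure, and bound \textbf{(b.)} involves only covariances. Mixing coefficients enter only through \textbf{(c.)}, which is needed when there are fewer than order $L$ subjects. The propensity score error matters only through the product $\nu\eta$. In particular, $\hpi$ may be misspecified if the baseline does not move. In \cite{py}, the error $\|\hpi-\pi\|_\infty$ enters the threshold directly.

To compare with \eqref{eq-old}, take $\beta=1$, conditionally sub-Gaussian noise, $a_k=\exp(-C_\alpha k^\rho)$, and $n/\gamma$ at most polynomial in $\Delta$. Then $\ell(u)\asymp\log^{1/\rho}(e/u)$, so for $x\ge1$,
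\begin{equation}\label{eq-M}
M(x)\lesssim x^{1/\rho}\ \ (\rho<1),\qquad M(x)\lesssim x\log(ex)\ \ (\rho=1),\qquad M(x)\lesssim x\ \ (\rho>1).
\end{equation}
Lemma~\ref{lem-var} gives $v\lesssim\log^{1/\rho}(e/\kappa)$. It gives $v\lesssim1$ if the pairs $(X_{s,i},X_{t,i})$, $s\ne t$, have uniformly bounded densities, a condition of the kind used by \cite{han}. In the latter case our delay is of order $1+w_0+M(CL/n)$. Since $w_0\ge L/n$, this is never of larger order than \eqref{eq-old} rounded up. For $\rho<1$, for instance, the term $w_0^{1/2}L^{1/\rho}$ is replaced by $(L/n)^{1/\rho}$.

\begin{remark}\label{rem}
Suppose that the dependence is known, in the sense that we are given $(a_k)$, a nonincreasing bound $\bar v\ge v$ and the constants of Assumption~\ref{a-model}. Modify Algorithm~\ref{alg} by keeping only the flat filters, keeping only those $m$ with $R=1$ or $Rm\ge28M(128R)$, and setting
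\[
K=1,\qquad r_j=C\Big(\big[|B|\{1+\bar v(|B|)\}/(Nm)\big]^{1/2}+\nu\eta|B|\Big).
\]
Under Assumptions~\ref{a-model} and \ref{a-causal}, Case 1 and Case 2\textbf{(c.)} then hold for every $n\ge1$, with $\bar v$ in place of $v$ and $\Delta\ge2w$ in place of Assumption~\ref{a-snr}.
\end{remark}

\section{Minimax optimality}\label{sec-lower}

Let $\mathcal{P}(a)$ be the class of laws that satisfy Assumptions~\ref{a-model}--\ref{a-change} with $\hpi=\pi$ and $\eta=0$, have mixing coefficients at most $a=(a_k)$, and have $\epsilon_{t,i}(z)$ sub-Gaussian with parameter $\sigma$ given $X_{t,i}$. Throughout this section, $T$ is a positive integer, $\gamma\le1/16$ and $\kappa\le c$.

\begin{theorem}\label{thm-lower}
For an integer $1\le w\le T$, let $L_*=\log\{T/(\gamma w)\}$ and $w_*=L_*/(n\kappa^{2+d/\beta})$. Suppose that either
\[
\textbf{(a.)}\ \ w\le cw_*\min\big\{\ell(C\kappa^{d/\beta}),\,\exp(c\sqrt{w_*})\big\}\qquad\mbox{or}\qquad\textbf{(b.)}\ \ n\{2+\log(w^2/a_w)\}\le L_*/4.
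\]
Then $\mathcal{P}(a)$ contains a law $\PP_\infty$ with no change, and laws $\PP_\Delta$ with a jump of size $\kappa$ at $\Delta$, such that every stopping time with $\PP_\infty(\hD\le3T)\le\gamma$ satisfies
\[
\min_{T\le\Delta\le2T}\PP_\Delta(\Delta<\hD\le\Delta+w)\le1/2.
\]
\end{theorem}

A single null law is used, so the bound applies even to detectors that know the dependence exactly.

Define the minimax delay $D$ as the smallest integer $w$ for which some stopping time meets two requirements. It has Type-I error at most $\gamma$ over $\mathcal{P}(a)$. It also satisfies $\PP(\Delta<\hD\le\Delta+w)\ge1-\gamma$ for all laws in $\mathcal{P}(a)$ with jump size $\kappa$ and $\Delta\in[T,2T]$. In the next result, $L$ and $w_0$ are evaluated at $\Delta=T$.

\begin{corollary}\label{cor}
Fix $\omega\in(0,1)$ and let $2\le n\le T^{1/\omega}$. Suppose that the relevant upper bound below is at most $T^{1-\omega}$ and satisfies Assumption~\ref{a-snr} for all $\Delta\in[T,2T]$. Then Algorithm~\ref{alg} attains this upper bound, and the following hold.

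\textbf{(i.)} (No mixing.) If $a_k\equiv1$ and $n\kappa^{d/\beta}\ge CL$, then $c\exp(c\sqrt{w_0})\le D\le\exp(C\sqrt{w_0})$.

\textbf{(ii.)} (Exponential mixing.) If $a_k=\exp(-C_\alpha k^\rho)$, then $c\,\Phi(c)\le D\le C\,\Phi(C)$, where
\[
\Phi(b)=1+w_0\min\big\{\log^{1/\rho}(1/\kappa),\,\exp(b\sqrt{w_0})\big\}+(L/n)^{1/\rho}.
\]
For $\rho=1$, the term $C(L/n)\log(e+L/n)$ is to be added to the upper bound.

\textbf{(iii.)} (Polynomial mixing.) If $a_k=k^{-\rho}$ with $\rho>1$, and $n\ge CL$, then $c\,\Phi(c)\le D\le C\,\Phi(C)$, where
\[
\Phi(b)=1+w_0\min\big\{\kappa^{-d/(\beta\rho)},\,\exp(b\sqrt{w_0})\big\}.
\]
\end{corollary}

Theorem~\ref{thm-lower} also qualifies \eqref{eq-old}. For $\beta=1$ and exponential $(a_k)$, the laws constructed in its proof satisfy the model assumptions of \cite{py}. Fix $n$, let $\kappa\to0$, and take $T=\lceil\kappa^{-2(d+2)}\rceil$ and $\Gamma=3T$. Then \eqref{eq-old} is of order $w_0$, whereas our lower bound is of order $w_0\log^{1/\rho}(1/\kappa)$. Their proof obtains the ARL from a small bound on $\PP_\infty(\hD\le\Gamma)$, and no detector can combine such a bound with \eqref{eq-old} over their whole model. The reason is that mixing allows a subject who enters a cube of volume $p$ to stay there for $\ell(p)$ steps.

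Finally, conditions of the kind that Theorem~\ref{thm-main} places on $n$ cannot be avoided.

\begin{proposition}\label{prop}
Let $a_k\equiv1$, and let $\hD$ be any stopping time with Type-I error at most $\gamma$ over $\mathcal{P}(a)$.

\textbf{(a.)} There are laws $\PP_\Delta\in\mathcal{P}(a)$, with jump size $\kappa$ and data independent over time, such that $\min_{T\le\Delta\le2T}\PP_\Delta(\hD\le2\Delta)\le4^nT^{n-1}\gamma$.

\textbf{(b.)} For every $\Delta$, there is a law in $\mathcal{P}(a)$ with a jump of size $\kappa$ at $\Delta$ and $\PP(\hD=\infty)\ge\exp(-Cn\kappa^{d/\beta})-\gamma$.
\end{proposition}

By \textbf{(a.)}, a mixing-free detector cannot be consistent when $n=1$. For $n\ge2$ it needs $\Delta\gtrsim\gamma^{-1/(n-1)}$, which has the same form as the dependence on $\gamma$ in Assumption~\ref{a-snr}. By \textbf{(b.)}, the proviso in Case 2\textbf{(a.)} is necessary up to a constant when $\log(1/\gamma)\asymp L$.

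\section{Conclusion}

Stationarity and independence across subjects suffice to control false alarms when monitoring a CATE. In the settings of Corollary~\ref{cor}, ignorance of the dependence affects only the constants in the delay bounds.

Some gaps remain. The constant in the exponent of $\exp(C\sqrt{w_0})$ is not determined. When $\rho=1$, the bounds in Corollary~\ref{cor}\textbf{(ii.)} differ in the extreme regime $\log(L/n)\gg\kappa^{-2-d/\beta}\log(1/\kappa)$. We have not optimised the exponent in Assumption~\ref{a-snr} or the numerical constants, which are conservative, and we report no simulations. It would also be useful to remove the need for a known $\nu$.

\appendix

\section{Proofs}

\subsection{Additional notation}

Let $S^0_j$ be the statistic $S_j$ computed from $\psi^0$ in place of $\psi$. Let $\widetilde S_j$ be the one computed from $\psi^0$ up to time $\Delta$ and from $\psi^1$ afterwards, with $\Delta=\infty$ if there is no change. A block is \emph{unreliable} if $|S_j-\widetilde S_j|>r_j$. We repeatedly use $8e^R\le K+1\le9e^R$.

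\subsection{Proof of Theorem \ref{thm-main}}

\begin{proof}
\noindent\textbf{Step 1: One vote before the change.} Fix $t\le\Delta$, an $m$ examined at time $t$, a configuration and a group. By Lemma~\ref{lem-margin} and successive conditioning, any $k$ given blocks are all unreliable with probability at most $(2e^{-32})^k$. A given stretch therefore has at least $R/4$ unreliable blocks with probability at most $2^R(2e^{-32})^{R/4}\le e^{-7R}$.

Let $\mathcal{A}_l$ be the event that $S^0_j>\theta$ for more than half of the blocks of stretch $l$. If each stretch has fewer than $R/4$ unreliable blocks, then a vote implies
\[
\mathcal{E}=\mathcal{A}_0\cap\mathcal{A}_1^c\cap\cdots\cap\mathcal{A}_K^c.
\]
The sequence $\{(X_{s,i},\psi^0_{s,i})_{i\in I}\}_{s\ge1}$ is stationary. Hence the forward shifts of $\mathcal{E}$ by $0,Rm,\ldots,KRm$ time units have equal probabilities. They are pairwise disjoint: of any two, the earlier requires a majority above $\theta$ in its newest stretch, and the later forbids a majority in that same stretch. Thus $\PP(\mathcal{E})\le1/(K+1)$, and the group votes with probability at most
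\[
(K+1)^{-1}+(K+1)e^{-7R}\le e^{-R}/8+9e^{-6R}\le e^{-R}/4.
\]

\medskip\noindent\textbf{Step 2: Type-I error control.} The groups are independent, so a configuration receives at least $G_0$ votes with probability at most $2^G(e^{-R}/4)^{G_0}\le\exp(-L_{t,m})$. There are at most $2nm$ cubes, $3(nm)^2$ thresholds and four filters. Summing over $t$ and over powers of two $m$, and using $n\ge2$, a false alarm has probability at most
\[
\sum_{t\ge1}\sum_m\frac{24(nm)^3\gamma}{128\,t^{3/2}(nm)^4}\le\frac{24\gamma}{128}\sum_{t\ge1}t^{-3/2}\le\frac\gamma2.
\]
This proves Case 1 and the first claim of Case 2.

\medskip\noindent\textbf{Step 3: A configuration that sees the change.} Let $B$ be the cube in Lemma~\ref{lem-cube}, and let $p=|B|\ge c\kappa^{d/\beta}$. We assume that $\delta\ge\kappa/2$ on $B$; in the opposite case the filters below change sign. Since $\psi^1-\psi^0=\{1-\hpi(X)\}Z\delta(X)$, the signal is
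\[
s_*=E\big[(\psi^1_{t,i}-\psi^0_{t,i})1\{X_{t,i}\in B\}\big]=E\big[\pi(X)\{1-\hpi(X)\}\delta(X)1\{X\in B\}\big]\ge c\kappa p.
\]

For $m\le\Delta$ and $t\le2\Delta$, we have $L_{t,m}\le15L$. With $y=90L/n$, it follows that
\begin{equation}\label{eq-NR}
1/N\le y\wedge1\quad\mbox{and}\quad R\le y\vee1.
\end{equation}
Indeed, if $n\ge\lceil2L_{t,m}\rceil$, then $R=1$ and $N\ge n/(6L_{t,m})$. Otherwise $n\le3L_{t,m}$, $N=1$ and $R\le1+2L_{t,m}/n\le5L_{t,m}/n$.

Let $C_1$ be a large constant, to be fixed in Step 4. We shall find $t\le\Delta+w$, $m$, $h$ and a number $b$, with $|b|\le C$, $Rm\le2w$ and $nm\ge C_1/(\kappa^2p)$, such that for all groups and blocks,
\begin{equation}\label{eq-block}
E(|S_j-b_j|+r_j)\le C(C_1^{-1/2}\kappa+\nu\eta)p,\qquad b_j=b+s_*1\{j<R\}.
\end{equation}
Here $C$ does not depend on $C_1$, while the constants in the statement of the theorem may. By Lemma~\ref{lem-margin}, it suffices for \eqref{eq-block} that $E\widetilde S_j=b_j$ and
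\begin{equation}\label{eq-varblock}
V+\Var(\widetilde S_j)\le C\kappa^2p^2/C_1.
\end{equation}
Assumption~\ref{a-snr} gives $2w\le\Delta$, so \eqref{eq-NR} applies to the choices below.

\smallskip\noindent\emph{Bound \textbf{(a.)}.} The proviso gives $y\le p/C_1$, so that $R=1$ and $Np\ge C_1$. Let $m\ge2$ be the smallest power of two with $\log^2m\ge C_1y/(\kappa^2p)$. Then $m\le2w$ and $nm\ge N\log^2m\ge C_1/(\kappa^2p)$. Take $h=h^{\mathrm{H}}$, $t=\Delta+m/2$ and $b=0$.

The entries of $h$ sum to zero, so $ES^0_j=0$. Lemma~\ref{lem-hilbert} and independence across subjects give $V+\Var(S^0_j)\le Cp/(N\log^2m)$. For $j\ge1$, we have $\widetilde S_j=S^0_j$. In block $0$, the post-change times are exactly those with $h_k>0$, and these weights sum to one. Hence $\widetilde S_0-S^0_0$ is an average, over $N$ independent subjects, of convex combinations of variables with mean $s_*$ and second moment at most $c_g\kappa^2p$. It has mean $s_*$ and variance at most $c_g\kappa^2p/N$. This proves \eqref{eq-varblock}.

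\smallskip\noindent\emph{Bounds \textbf{(b.)} and \textbf{(c.)}.} Let $m\ge1$ be the smallest power of two with
\[
m\ge\frac{C_1(1+v)(y\wedge1)}{\kappa^2p}+\frac{28M(128y)}y,
\]
where the second term is omitted if $y\le1$, as is the case in \textbf{(b.)}. Then $(y\vee1)m\le w$, and \eqref{eq-NR} gives $Rm\le w$ and $nm\ge Nm\ge C_1(1+v)/(\kappa^2p)$. Since $M(x)/x$ is nondecreasing, we also have
\begin{equation}\label{eq-gap}
R=1\quad\mbox{or}\quad Rm\ge28M(128R).
\end{equation}
As a function of $t$, the integer $t-Rm$ increases by at most one at each step. It is below $\Delta$ at $t=\Delta$, and is at least $\Delta$ at $t=2\Delta$. We may thus choose $t\le2\Delta$ with $t=\Delta+Rm$. Stretch $0$ then lies after the change, and all other stretches lie before it.

Take $h=h^{\mathrm{F}}$ and $b=E[\psi^0_{1,i}1\{X_{1,i}\in B\}]$, which does not depend on $i$ by Assumptions~\ref{a-model} and \ref{a-causal}. Then $E\widetilde S_j=b_j$ and $V+\Var(\widetilde S_j)\le(1+v)p/(Nm)$. This proves \eqref{eq-varblock}.

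\medskip\noindent\textbf{Step 4: Detection delay control.} By \eqref{eq-par}, $R\le1+L_{t,m}/(\lfloor n/2\rfloor+1)$. Since $m\le2w$ and $t\le2\Delta$, Assumption~\ref{a-snr} yields $(K+1)Rm\le18e^Rw\le\Delta$. Hence $m$ is examined at time $t$. For large $C_1$, the inequality $nm\ge C_1/(\kappa^2p)$ ensures that $B$ is an admissible cube and that some admissible $\theta$ lies in $[b+s_*/4,\,b+3s_*/4]$.

Call block $j$ \emph{bad} if $|S_j-b_j|+r_j\ge s_*/4$. A block that is not bad is high if it belongs to stretch $0$, and low otherwise. Take $C_1$ large and $\nu\eta/\kappa$ small. By \eqref{eq-block} and Markov's inequality, each block is then bad with probability at most the constant $\varepsilon_0$ of Lemma~\ref{lem-runs}. If $R>1$, each group is a single subject. In view of \eqref{eq-gap}, that lemma shows that a stretch has at least $R/4$ bad blocks with probability at most $e^{-7R}$.

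A group thus fails to vote for $(B,\theta,h)$ with probability at most $(K+1)e^{-7R}\le e^{-2R}/4$. If $\hD>t$, then at least $\lceil G/2\rceil\ge G_0/2$ groups fail to vote. Therefore
\[
\PP(\hD>\Delta+w)\le2^G(e^{-2R}/4)^{\lceil G/2\rceil}\le e^{-RG_0}\le\exp(-L_{t,m})\le\gamma\Delta^{-3/2}/2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Remark \ref{rem}]
Before the change, let $b=ES^0_j$. Lemma~\ref{lem-margin} and the definition of $v$ give $E|S_j-b|\le\varepsilon_0r_j$, if the constant in the new margin is large enough. If $b\le\theta$, every high block has $|S_j-b|>r_j$. If $b>\theta$, every low block does. By Lemma~\ref{lem-runs}, applied to stretch $0$ or $1$ respectively, a vote has probability at most $e^{-7R}\le e^{-R}/4$. Step 2 now holds also for $n=1$, since there are only two filters. The new margin satisfies \eqref{eq-block} when $m$ is chosen with $\bar v$ in place of $v$, and $(K+1)Rm\le2w\le\Delta$. The rest of Steps 3 and 4 is unchanged.
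\end{proof}

\subsection{Proofs of the results in Section \ref{sec-lower}}

Let $P=C\kappa^{d/\beta}\le1/2$ and $B=[0,P^{1/d}]^d$. Fix a smooth $\varphi\ge0$ with maximum one and support inside $(0,1)^d$, and let $\delta(x)=\kappa\varphi(x/P^{1/d})$. Its H\"older constant is at most a multiple of $\kappa P^{-\beta/d}$, so it satisfies Assumption~\ref{a-change}\textbf{(b.)} for large $C$. In all constructions, $\mu_t=0$, $\epsilon_{t,i}(0)=0$, and the treatments are fair coins independent of everything else. The subjects are independent copies of one process, so we drop the index $i$.

\begin{proof}[Proof of Theorem \ref{thm-lower}]
Let $\tau_t=0$ under $\PP_\infty$ and $\tau_t=\delta1\{t>\Delta\}$ under $\PP_\Delta$, with the same law of $\{O_t\}$ under all of them.

\medskip\noindent\textbf{Step 1: Reduction.} We use disjoint windows, as in \cite{lai}. The windows $(\Delta,\Delta+w]$, with $\Delta=T+jw$ and $0\le j<\lceil T/w\rceil$, are disjoint and end by time $3T$. For one of them, the event $\mathcal{F}=\{\Delta<\hD\le\Delta+w\}$ has $\PP_\infty(\mathcal{F})\le\gamma w/T=e^{-L_*}$. Let $\mathcal{K}$ be the Kullback--Leibler divergence of $\PP_\Delta$ from $\PP_\infty$, for the data up to time $\Delta+w$. Data processing gives $\PP_\Delta(\mathcal{F})\le(\mathcal{K}+\log2)/L_*$. Since $L_*\ge4\log2$, it suffices to show that $\mathcal{K}\le L_*/4$. In doing so we may reveal all the $Y_t(1)$.

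Both constructions below use independent \emph{triggers}, which occur at each integer time with probability $\lambda$. In each, $O_t$ is a fixed function of fresh randomness and of the triggers in $(t-k,t]$ together with their independent marks. Such a process is strictly stationary, and its mixing coefficient vanishes at lags $k$ and above. At smaller lags the coefficient is at most $1-(1-\lambda)^k$. To see this, erase all triggers up to a time $s$. The process after $s$ becomes independent of the past, and it is altered only if there was a trigger in $(s-k,s]$.

\medskip\noindent\textbf{Step 2: Condition (a.).} Let $k=\min\{\ell(P),\lfloor\exp(c\sqrt{w_*})\rfloor\}$, and choose $\lambda$ with $1-(1-\lambda)^k=P$. Then $\lambda\le2P/k$. The mixing condition holds because $a_j>P$ for $j<\ell(P)$.

Let $F(f)=\min\{k,1/(2|f|)\}$ on $[-1/2,1/2]$, and let $\Lambda=\int F=1+\log k$. Let $\xi$ be the centred stationary Gaussian sequence with spectral density $F/\Lambda$, which has unit variance. The Fourier transform of the indicator of an interval $J$ of at most $k$ integers is bounded in modulus by $F$. For any finitely supported sequence $u$ with Fourier transform $\widehat u$, Parseval's identity and the Cauchy--Schwarz inequality give
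\[
\Big(\sum_{t\in J}u_t\Big)^2\le\Big(\int|\widehat u|F\Big)^2\le\Lambda\int|\widehat u|^2F=\Lambda^2\,\Var\Big(\sum_tu_t\xi_t\Big).
\]
Consequently, adding $z1_J$ to a finite segment of $\xi$ produces a divergence of at most $z^2\Lambda^2/2$.

A trigger at time $s$ carries independent marks $X'_s\sim\mathrm{Unif}(B)$, $\zeta_s\sim\mathcal{N}(0,1)$ and a copy $\xi^{(s)}$ of $\xi$. If $(t-k,t]$ contains a trigger and $s$ is the latest one, then $t$ belongs to the \emph{visit} started at $s$, and we set
\[
X_t=X'_s,\qquad\epsilon_t(1)=(\zeta_s+\xi^{(s)}_{t-s})/2.
\]
Otherwise we draw $X_t\sim\mathrm{Unif}([0,1]^d\setminus B)$ and $\epsilon_t(1)\sim\mathcal{N}(0,1/2)$ afresh. Then $X_t$ is uniform on $[0,1]^d$, and $\epsilon_t(1)\sim\mathcal{N}(0,1/2)$ is independent of $X_t$. The laws therefore belong to $\mathcal{P}(a)$.

Condition on the triggers and covariates. Different visits are then independent, and the change has no effect outside visits. For a visit started in $(\Delta,\Delta+w]$, the change amounts to shifting $\zeta_s$ by $2\delta(X'_s)$, which costs at most $2\kappa^2$. The expected number of such visits is $\lambda w$. At most one visit contains both $\Delta$ and $\Delta+1$, and it exists with probability at most $P$. For this visit, the change amounts to shifting $\xi^{(s)}$ by $2\delta(X'_s)$ on an interval of at most $k$ integers, which costs at most $2\kappa^2\Lambda^2$. Hence
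\[
\mathcal{K}\le2n\kappa^2P(\Lambda^2+2w/k)\le C(L_*/w_*)(\Lambda^2+w/k).
\]
Condition \textbf{(a.)} gives $w/k\le2cw_*$. For small $c$, it also forces $w_*\ge c^{-1/2}$, since otherwise $w\le c^{1/2}\exp(c^{3/4})<1$. Thus $\Lambda\le1+c\sqrt{w_*}\le2c^{1/4}\sqrt{w_*}$, and $\mathcal{K}\le L_*/4$ for small enough $c$.

\medskip\noindent\textbf{Step 3: Condition (b.).} Let $k=w$ and $\lambda=a_w/w^2$. The mixing condition holds because $\lambda w\le a_w$. Let $H_t$ indicate that $(t-w,t]$ contains a trigger. Let the $X_t$ be independent and uniform, and set $\epsilon_t(1)=\delta(X_t)(H_t-EH_t)+\zeta_t/2$ with independent standard normal $\zeta_t$. These laws belong to $\mathcal{P}(a)$.

For one subject up to time $\Delta+w$, let $Q_\Delta$ and $Q_\infty$ be the laws with and without the change. Let $Q'$ be $Q_\infty$ conditioned on a trigger at $\Delta+1$. Since $Q_\infty\ge\lambda Q'$,
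\[
\KL(Q_\Delta\|Q_\infty)\le\log(1/\lambda)+\KL(Q_\Delta\|Q').
\]
We can generate $Q'$ from the same triggers as $Q_\Delta$, by adding one at $\Delta+1$. Given the triggers and covariates, the means of $Y_t(1)$ then agree up to $\Delta$ and differ by $\delta(X_t)H_t$ on $(\Delta,\Delta+w]$. Hence $\KL(Q_\Delta\|Q')\le2\kappa^2wEH_t\le2\lambda w^2\le2$. It follows that $\mathcal{K}\le n\{2+\log(w^2/a_w)\}\le L_*/4$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The upper bound in \textbf{(i.)} is Case 2\textbf{(a.)} of Theorem~\ref{thm-main}. Let $\bar\ell=\log^{1/\rho}(1/\kappa)$ in \textbf{(ii.)} and $\bar\ell=\kappa^{-d/(\beta\rho)}$ in \textbf{(iii.)}. Then $\ell(C\kappa^{d/\beta})\asymp\bar\ell$, and Lemma~\ref{lem-var} gives $1+v\lesssim\bar\ell$. Case 2\textbf{(b.)} and \textbf{(c.)}, together with \eqref{eq-M} and $L/n\le w_0$, give the upper bounds with $\bar\ell$ in place of the minimum. If $n\kappa^{d/\beta}\ge CL$, then Case 2\textbf{(a.)} gives them with the other term of the minimum. If not, then $w_0\gtrsim\kappa^{-2}$, so that $\bar\ell\lesssim\exp(C\sqrt{w_0})$ and nothing more is needed.

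We now know that $D\le T^{1-\omega}$. For $w=D$, we therefore have $L_*\asymp L$ and $w_*\asymp w_0$. By the definition of $D$, both conditions of Theorem~\ref{thm-lower} fail at $w=D$. The failure of \textbf{(a.)} gives $D\gtrsim w_0\min\{\ell(C\kappa^{d/\beta}),\exp(c\sqrt{w_0})\}$. In \textbf{(ii.)}, the failure of \textbf{(b.)} gives $D^\rho\gtrsim L/n$. Combining these with $D\ge1$ proves the lower bounds.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
For \textbf{(a.)}, let $\PP_\Delta$ have independent uniform $X_t$ and $Y_t(1)=\delta(X_t)1\{t>\Delta\}+\zeta_t/2$, with independent standard normal $\zeta_t$. Let $H_t$ alternate between $2T$ zeros and $2T$ ones, with a uniformly random phase. The law with $Y_t(1)=\delta(X_t)H_t+\zeta_t/2$ is a no change law in $\mathcal{P}(a)$, with CATE $\delta/2$.

For each $\Delta\in[T,2T]$, with probability $(4T)^{-n}$ every subject has $H_t=1\{t>\Delta\}$ for all $t\le\Delta+2T$. These events are disjoint. Given the one indexed by $\Delta$, the data up to time $2\Delta$ follow $\PP_\Delta$. Thus $\sum_{\Delta=T}^{2T}(4T)^{-n}\PP_\Delta(\hD\le2\Delta)\le\gamma$, which gives the claim.

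For \textbf{(b.)}, modify $\PP_\Delta$ by taking $X_t=X_1$ for all $t$. With probability $(1-P)^n\ge e^{-2nP}$, no subject lies in $B$. On this event, the data coincide with those generated with $\tau_t\equiv0$, under which an alarm has probability at most $\gamma$.
\end{proof}

\section{Technical details}

We use the following inequality of \cite{rio}. If $W$ and $W'$ are square integrable and generate $\sigma$-fields with mixing coefficient at most $\alpha$, then
\begin{equation}\label{eq-rio}
|\mathrm{Cov}(W,W')|\le4\int_0^\alpha Q_W(u)Q_{W'}(u)\dint u,
\end{equation}
where $Q_W(u)=\inf\{z\ge0:\PP(|W|>z)\le u\}$. In particular, the covariance is at most $4\alpha\|W\|_\infty\|W'\|_\infty$ in absolute value.

\begin{lemma}\label{lem-margin}
Under Assumptions~\ref{a-model}\textbf{(a.)}, \ref{a-model}\textbf{(b.)} and \ref{a-causal}, a block is unreliable with probability at most $2e^{-32}$, conditionally on all $O_{s,i}$ that precede it. If Assumption~\ref{a-model}\textbf{(c.)} also holds, then $E(|S_j-\widetilde S_j|+r_j)\le C\nu(\sqrt V+\eta|B|)$.
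\end{lemma}

\begin{proof}
The case $\nu=0$ is trivial. Writing $s=t-jm-k$, we have $|S_j-\widetilde S_j|\le|W|+\nu\eta U_j$, where
\[
W=\frac1N\sum_{i\in I}\sum_kh_k\chi_{k,i}(\mu_s-\mu_1)(X_{s,i})\{Z_{s,i}-\pi(X_{s,i})\}.
\]
Order the terms by time and then by subject, and reveal each covariate just before its treatment. By Assumption~\ref{a-causal} and independence across subjects, the terms are martingale differences with conditional ranges at most $\nu|h_k|\chi_{k,i}/N$. By Hoeffding's lemma, $\exp(\pm\lambda W-\lambda^2\nu^2V_j/8)$ has conditional mean at most one given the past of the block. Markov's inequality shows that $|W|>\lambda\nu^2V_j/8+32/\lambda$ has conditional probability at most $2e^{-32}$. Taking $\lambda=16/(\nu\sqrt V)$ proves the first claim. The second follows from $EW^2\le\nu^2EV_j$, $EV_j\le c_gV$ and $EU_j\le2c_g|B|$.
\end{proof}

\begin{lemma}\label{lem-cube}
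Under Assumption~\ref{a-change}\textbf{(b.)}, there is a dyadic cube $B$ with $|B|\ge c\kappa^{d/\beta}$ on which $\delta$ has constant sign and $|\delta|\ge\kappa/2$.
\end{lemma}

\begin{proof}
Let $|\delta(x_0)|=\kappa$, and let $q$ be the polynomial attached to $x_0$, so that $q(x_0)=\delta(x_0)$. Let $\varrho\le1$ be the largest dyadic side length with $C_H\varrho^\beta\le\kappa/4$. On a closed dyadic cube of side $\varrho$ containing $x_0$, we have $|\delta-q|\le\kappa/4$ and hence $|q|\le5\kappa/4$. By scaling and the equivalence of norms on polynomials of degree less than $\beta$, $\|\nabla q\|\le C\kappa/\varrho$ on this cube. After a bounded number of further subdivisions, we obtain a dyadic cube whose closure contains $x_0$ and on which $|q-q(x_0)|\le\kappa/4$. There $|\delta-\delta(x_0)|\le\kappa/2$.
\end{proof}

\begin{lemma}\label{lem-hilbert}
For even $m$ and any square integrable stationary sequence $\{W_t\}$,
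\[
\|h^{\mathrm{H}}\|^2\le\frac C{\log^2m}\quad\mbox{and}\quad\Var\Big(\sum_kh^{\mathrm{H}}_kW_{t-k}\Big)\le\frac{C\,\Var(W_1)}{\log^2m}.
\]
\end{lemma}

\begin{proof}
We have $\Lambda_m\ge\frac12\log m$. Pairing $k$ with $m-1-k$ gives, for real $x$,
\[
\Big|\sum_kh^{\mathrm{H}}_ke^{2\mathrm{i}kx}\Big|=\frac2{\Lambda_m}\Big|\sum_{j=1}^{m/2}\frac{\sin\{(2j-1)x\}}{2j-1}\Big|=\frac2{\Lambda_m}\Big|\sum_{j=1}^m\frac{\sin(jx)}j-\frac12\sum_{j=1}^{m/2}\frac{\sin(2jx)}j\Big|.
\]
It is classical that the partial sums of $\sum_j\sin(jx)/j$ are uniformly bounded. The Fourier transform of $h^{\mathrm{H}}$ is therefore at most $C/\log m$ in modulus. The two claims follow by integrating its squared modulus against Lebesgue measure and against the spectral measure of $\{W_t\}$, whose mass is $\Var(W_1)$.
\end{proof}

The proof of the next lemma adapts the Cantor-type splitting of \cite{mpr}.

\begin{lemma}\label{lem-runs}
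There is an absolute constant $\varepsilon_0>0$ with the following property. Let $I_1,\ldots,I_R$ be indicators with means at most $\varepsilon_0$. Suppose either that $R=1$, or that $Rm\ge28M(128R)$ and $I_j$ is a function of the $j$th of $R$ consecutive blocks of length $m$ of one sequence $\{O_{t,i}\}_t$. Then $\PP(\sum_jI_j\ge R/4)\le e^{-7R}$.
\end{lemma}

\begin{proof}
Let $\phi_l\ge0$ be the maximum of $\log E\exp(56\sum_{j\in J}I_j)$ over runs $J$ of at most $2^l$ consecutive indices. For small $\varepsilon_0$, we have $\phi_6\le\log(1+64\varepsilon_0e^{56\cdot64})\le1$.

For $l>6$ with $2^l<2R$, let $\ell_l=\ell\{\exp(-2^{l+6})\}$. Split a run into two parts of length at most $2^{l-1}$. Bound the last $\lceil\ell_l/m\rceil$ indicators of the first part by one, or all of them if the part is shorter. What remains of the two parts is separated by at least $\ell_l$ time units. By \eqref{eq-rio}, the covariance of the two corresponding exponentials is at most $4\exp(-2^{l+6}+56\cdot2^l)\le1$. Therefore $\phi_l\le2\phi_{l-1}+57+56\ell_l/m$. Iterating gives
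\[
\frac{\phi_l}{2^l}\le\frac{1+57}{64}+\frac{56}m\sum_{k=7}^l2^{-k}\ell_k\le1+\frac{28M(128R)}{Rm}\le2.
\]
Use $\phi_6$ if $R\le64$, and otherwise the $l$ with $R\le2^l<2R$. In both cases $\log E\exp(56\sum_jI_j)\le4R$. Markov's inequality bounds the probability by $e^{4R-14R}$.
\end{proof}

\begin{lemma}\label{lem-var}
Suppose that Assumptions~\ref{a-model}--\ref{a-change} hold and that $\epsilon_{t,i}(z)$ is sub-Gaussian with parameter $\sigma$ given $X_{t,i}$. Then
\[
v(p)\le C\int_0^1\ell(pu)\log(e/u)\dint u.
\]
If also $a_k=\exp(-C_\alpha k^\rho)$ and the pairs $(X_{s,i},X_{t,i})$, $s\ne t$, have densities bounded by a constant, then $v(p)\le C$.
\end{lemma}

\begin{proof}
Since $\ell$ is nonincreasing, it suffices to consider a cube with $|B|=p$. Let $W_t=\psi^e_{t,i}1\{X_{t,i}\in B\}$ and $Q=Q_{W_t}$. We have $\PP(|W_t|>z)\le c_gp\min\{1,Ce^{-cz^2}\}$, so that $Q^2(u)\le C\log(ec_gp/u)1\{u<c_gp\}$. By \eqref{eq-rio} and the identity $1+\#\{k\ge1:a_k>u\}=\ell(u)$,
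\[
\frac1m\Var\Big(\sum_{t=1}^mW_t\Big)\le8\int_0^1\ell(u)Q^2(u)\dint u\le Cp\int_0^1\ell(pu)\log(e/u)\dint u.
\]

For the second claim, note that $EW_t^2\le Cp$ and $|EW_t|\le Cp$. For $s\ne t$, the event $A=\{X_{s,i}\in B,X_{t,i}\in B\}$ has probability at most $Cp^2$. Hence
\[
E|W_sW_t|\le\tfrac12E\{(W_s^2+W_t^2)1_A\}\le\int_0^{\PP(A)}Q^2(u)\dint u\le Cp^2\log(e/p).
\]
We use this bound at lags below $\ell(p^2)$, and \eqref{eq-rio} at the remaining lags. The absolute covariances at positive lags then sum to at most
\[
C\int_0^{p^2}\ell(u)\log(e/u)\dint u\le Cp^2\log^{1+1/\rho}(e/p)\le Cp.\qedhere
\]
\end{proof}

\end{document}
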